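# Optimal Compression of the Cosine Density Estimator with Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cosine estimator of a density on the sphere $S^d$ is an average of weight functions $\cos^{2m}(\alpha/2)$, and it is determined by an order of $m^d$ sample moments. We ask how many real numbers are needed to reproduce it with relative error $e^{-L}$ at every point. For fixed $d$ and $1\le L\le m$ we find the order of the answer for two kinds of summary. A weighted subsample needs $\Theta((mL)^{d/2})$ points in the worst case. A linear summary, which is the sample mean of a feature map chosen in advance, also needs $\Theta((mL)^{d/2})$ numbers. However, if the feature map must be infinitely differentiable on some open set, the optimal length rises to $\Theta(m(mL)^{(d-1)/2})$. On the circle, such a map needs all $2m+1$ numbers, while a continuous one needs only $O(\sqrt{mL})$. The continuous map is obtained by a limiting process, and we do not bound the cost of evaluating it. We also obtain the optimal size of almost isometric embeddings of subspaces of $L_{2m}$ of fixed dimension into $\ell_{2m}^N$.

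**Key words:** Probability density, cosine estimator, relative error, coreset, low rank approximation.

**AMS Subject Classifications:** 62G07, 65D15, 41A46, 46B07.

## 1 Introduction

A kernel estimate of a density has one term for each observation, and for large samples it is desirable to replace it by a short summary. Eğecioğlu and Srinivasan [7] proposed a weight function for which this can be done without error. For observations $X_1,\ldots,X_n$ on the unit sphere $S^d$ their estimator is

$$f_n(x)=\frac1n\sum_{i=1}^n c_m(x,X_i),\qquad c_m(x,y)=\frac1{A_m}\Big(\frac{1+\langle x,y\rangle}{2}\Big)^m .$$

We choose $A_m$ so that $c_m(x,\cdot)$ has integral 1 under the uniform probability measure $\sigma$. Since $f_n$ is a polynomial, it can be recovered from the $O(m^{d+1})$ sample means of the monomials of degree at most $m$. An order of $m^d$ of these are independent on the sphere.

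In practice a fixed number of significant digits is enough, and one may hope for a shorter summary. It is the relative error that matters when the density appears in a denominator, as in particle hydrodynamics and discriminant analysis. This is a demanding criterion here, because $c_m(x,y)$ vanishes to order $2m$ at $y=-x$, and $f_n$ may be arbitrarily small.

Let $L\ge1$ be an integer and put $\epsilon=e^{-L}$. We consider two kinds of summary. A *weighted subsample* is a choice of weights $w_i\ge0$ such that

$$\Big|\sum_i w_ic_m(x,X_i)-f_n(x)\Big|\le\epsilon f_n(x)\qquad\text{for all }x\in S^d. \tag{1}$$

Its size is the number of nonzero weights. A *linear summary* of length $R$ is a pair of maps $a,b:S^d\to\mathbb R^R$ such that

$$|\langle a(x),b(y)\rangle-c_m(x,y)|\le\epsilon\,c_m(x,y)\qquad\text{for all }x,y\in S^d. \tag{2}$$

Equivalently, $\langle a(x),\frac1n\sum_i b(X_i)\rangle$ approximates $f_n(x)$ with relative error $\epsilon$ for every sample. As with the moments in [7], such a summary can be updated when observations are added or removed. We call $b$ the *feature map*.

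For fixed $d$ and $1\le L\le m$ we prove that the optimal sizes are as follows.

| Summary | Optimal size |
|---|---|
| Weighted subsample, for the worst sample | $\Theta((mL)^{d/2})$ |
| Linear, with $b$ arbitrary or with $b$ continuous | $\Theta((mL)^{d/2})$ |
| Linear, with $b$ of class $C^\infty$ on some nonempty open set | $\Theta(m(mL)^{(d-1)/2})$ |

Thus smoothness of the features costs a factor of order $\sqrt{m/L}$. At $L=m$ all three sizes reach the order $m^d$ of an exact representation.

Compression of kernel sums with absolute error has been studied extensively, both by expansions [8, 1] and by subsamples [14]. Charikar and Siminelakis [5] give randomized data structures with relative error, whose size depends on a lower bound for the density and on a power of $1/\epsilon$. The work closest to our first result concerns sums of $2m$-th powers of linear forms in $d+1$ variables. Such a sum can be reduced to $\binom{2m+d}{d}$ terms exactly [15], and Schechtman's argument [16] reduces it to $O(\epsilon^{-2}\binom{m+d}{d})$ terms approximately. For fixed $d$ both bounds grow as $m^d$. Li, Lin and Woodruff [10] treat fixed dimension and a fixed exponent, so that the even case appears there as $O(1)$. We are not aware of earlier sharp bounds in $m$ and $\epsilon$ for either (1) or (2).

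The paper is organized as follows. In section (2) we construct weighted subsamples (Theorem 1). In section (3) we approximate $(x-y)^{2m}$ on an interval by a kernel of rank $O(\sqrt{mL})$ (Theorem 2). Section (4) uses both results to construct linear summaries on $S^d$ (Theorem 3). Section (5) contains the matching lower bounds (Theorems 4 and 5). Consequences and limitations are discussed in section (6), and section (7) concludes.

Throughout, $c$, $C$ and implied constants are positive and depend only on $d$. In section (3) they are absolute. The standard facts of convex geometry that we use can be found in [17].

## 2 Weighted subsamples on $S^d$

We cover the set of evaluation points by regions on which $f_n$ is well behaved, and match a Taylor polynomial in each region. The first lemma is a version for functions of the economical coverings by Macbeath regions of Bárány and Larman [4] and of Arya, da Fonseca and Mount [2]. We include a proof, which uses Minty's change of variables [11]. The volume of a set $M$ is denoted by $|M|$.

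**Lemma 1** *Suppose $\psi$ is convex on $\mathbb R^d$ with Lipschitz constant at most $\sqrt d$, and $0<\delta,\kappa\le1$. Let*

$$M(x)=\{h:\ |h|\le1,\ \ \psi(x+h)+\psi(x-h)-2\psi(x)\le\delta\}.$$

*Then $[-1,1]^d$ is covered by at most $C\kappa^{-d}\delta^{-d/2}$ sets of the form $x+\kappa M(x)$.*

**Proof** Each $M(x)$ is a symmetric convex body containing a ball of radius $c\delta$. It does not change if an affine function is subtracted from $\psi$. When considering a single $x$ we may therefore assume $\psi\ge0=\psi(x)$, and then $\psi\le\delta$ on $x+M(x)$.

If $h,k\in\frac12M(x)$, the second difference at $x+h$ with step $k$ is at most $2\delta$. By convexity it is at most $\delta$ with step $k/2$. Hence $M(x+h)\supset\frac14M(x)$. For $h\in\frac18M(x)$ we can exchange the roles of $x$ and $x+h$, and so

$$\tfrac14M(x)\subset M(x')\subset4M(x)\qquad\text{for }x'\in x+\tfrac18M(x). \tag{3}$$

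Let $\eta=\kappa/17$. Choose a maximal family $x_1,\ldots,x_J\in[-1,1]^d$ for which the sets $x_j+\eta M(x_j)$ are disjoint. For any $x$ in the cube, $x+\eta M(x)$ meets one of them. Then $M(x)\subset16M(x_j)$ by (3), so $x\in x_j+\kappa M(x_j)$. It remains to bound $J$.

Consider the convex set

$$P(x)=\{y:\ \psi(x+h)\ge\psi(x)+\langle y,h\rangle-\delta\ \text{ whenever } |h|\le1\}.$$

The normalization above only translates $P(x)$, and it gives $0\in P(x)$. Let $h$ be a boundary point of $M(x)$. If $|h|=1$, then $\delta h\in P(x)$. Otherwise we may assume $\psi(x+h)\ge\delta/2$, after changing the sign of $h$. A subgradient $y$ at $x+h$ then satisfies $\langle y,h\rangle\ge\delta/2$ and $\psi(x+k)\ge\langle y,k-h\rangle$ for all $k$. As $\psi\ge0$, we get $ty\in P(x)$ for $t=\min(1,\delta/\langle y,h\rangle)$.

In both cases the support function of $P(x)-P(x)$ is at least $\delta/2$ at $h$. Thus $P(x)-P(x)$ contains $\delta/2$ times the polar body of $M(x)$. The Rogers–Shephard inequality and John's theorem give $|P(x)|\ge c\delta^d/|M(x)|$. By (3), the set

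$$Z=\{(x,y):\ x\in[-2,2]^d,\ y\in P(x)\}$$

has volume at least $cJ\kappa^d\delta^d$.

On the other hand, $\xi=x+y$ is bounded by $C$ on $Z$. Suppose that $(x,y),(x',y')\in Z$ have the same $\xi$ and that $|x-x'|\le1$. Adding their defining inequalities gives $|x-x'|^2\le2\delta$. For each $\xi$ the possible $x$ therefore form a set of volume $O(\delta^{d/2})$. Hence $|Z|\le C\delta^{d/2}$, and the bound on $J$ follows. □

**Theorem 1** *Suppose $q_1,\ldots,q_n$ are nonnegative quadratic forms on $\mathbb R^{d+1}$, $F=\sum q_i^m$, and $L\ge1$. There are weights $w_i\ge0$, at most $C(mL)^{d/2}$ of them nonzero, such that $G=\sum w_iq_i^m$ satisfies $|G-F|\le\epsilon F$ everywhere. In particular, every sample on $S^d$ has a weighted subsample of size at most $C(mL)^{d/2}$ satisfying* (1).

**Proof** For $L>m$, Carathéodory's theorem gives $G=F$ with $O(m^d)$ terms. Assume $L\le m$.

The function $\phi=F^{1/2m}$ is a seminorm. We may assume it is a norm, since otherwise all the $q_i$ pass to a quotient of smaller dimension (in dimension one a single term suffices). In the coordinates of an Auerbach basis, $\|u\|_\infty\le\phi(u)\le\|u\|_1$.

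Apply lemma (1) to the restriction of $\phi$ to each of the $d+1$ hyperplanes on which one coordinate equals 1, with $\delta=L/m$ and $\kappa=1/(20\sqrt d)$. We obtain $O((m/L)^{d/2})$ centers $u$ such that every nonzero vector is a multiple of a point of some $u+\kappa M(u)$.

We require $G-F$ to vanish to order $7L$ at each center, within its hyperplane. These are $O((m/L)^{d/2}L^d)=O((mL)^{d/2})$ linear conditions, and they hold when all weights are 1. By Carathéodory's theorem they have a nonnegative solution with at most that many nonzero weights. Let $\theta$ be the maximum of $|G-F|/F$ away from the origin.

Fix a center $u$ and a point $u+h/10$, where $h\in10\kappa M(u)$. Let $\beta\phi(u)$ be a subgradient of $s\mapsto\phi(u+sh)$ at 0. Since $\phi(u)\ge1$ and $\phi(h)\le\frac12$, we have $|\beta|\le\frac12$. By the definition of $M(u)$,

$$0\le\phi(u+sh)-(1+\beta s)\phi(u)\le\delta\qquad(|s|\le1).$$

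Put $v=h-\beta u$ and $t=s/(1+\beta s)$, so that $u+sh=(1+\beta s)(u+tv)$. Dividing by $1+\beta s$ and using $(1+2\delta)^{2m}\le e^{4L}$, we get

$$F(u)\le F(u+tv)\le e^{4L}F(u)\qquad(|t|\le2/3). \tag{4}$$

For a complex number $z=z_1+\mathrm i z_2$ and a nonnegative quadratic form $q$,

$$|q(u+zv)|\le q(u+z_1v)+z_2^2q(v)=\tfrac12q(u+(z_1+z_2)v)+\tfrac12q(u+(z_1-z_2)v).$$

Take $m$-th powers, use convexity, and sum over the terms of $F$ and of $G$. Since $G\le(1+\theta)F$ at real points, (4) gives

$$|(G-F)(u+zv)|\le(2+\theta)e^{4L}F(u)\qquad(|z|\le1/3).$$

By homogeneity this polynomial in $z$ vanishes to order $7L$ at 0. The value $s=1/10$ corresponds to some $|t|\le1/9$. By Schwarz's lemma and (4), the ratio $|G-F|/F$ at $u+h/10$ is at most $(2+\theta)e^{4L}3^{-7L}\le(2+\theta)\epsilon/4$. Such points represent all directions. Therefore $\theta\le(2+\theta)\epsilon/4$, which implies $\theta\le\epsilon$.

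For the last assertion, write the points of $S^d$ as $x=(2tv,\,|v|^2-t^2)/|u|^2$, where $u=(v,t)\in\mathbb R^d\times\mathbb R$ is nonzero. Then $|u|^2(1+\langle x,X_i\rangle)$ is a nonnegative quadratic form in $u$. □

## 3 Linear summaries on an interval

In this section $p=2m$. The kernel $(x-y)^p$ has rank $p+1$, and we wish to approximate it by a kernel of rank $O(\sqrt{pL})$. We split it into infinitely many pieces according to the size of $y-x$, and let all pieces share the same coordinates.

The reuse of coordinates across scales goes back to Assouad [3]; see also Naor and Neiman [12]. Choosing each scale orthogonal to the coarser ones is used by Tao [19]. Those works embed metrics in Euclidean space. For a high power of the distance we use a bilinear pairing instead, and we change the Euclidean structure at every step.

First we approximate the monomials by functions that span few dimensions on short intervals. Assume $L\le p$, and let $J\ge0$ be the least integer with $2^{-J}\le L/p$.

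**Lemma 2** *There are continuous functions $\phi_0,\ldots,\phi_p$ on $[1,8]$ with the following properties.*

*(a) $|\phi_l(s)-s^l|\le\epsilon s^l$.*

*(b) Each $\phi_l$ is a polynomial of degree at most $8L$ on every dyadic interval of length $2^{-J}$.*

*(c) For $0\le j\le J$, their restrictions to any dyadic interval of length $2^{-j}$ span at most $D_j$ dimensions, where $\sum_jD_j\le C\sqrt{pL}$.*

**Proof** Let $g_v$ be the centered normal density with variance $v$, let $\ell\ge1$, and put $h=\sqrt{v/\ell}$. By Poisson summation, $\sum_{\kappa'\in h\mathbb Z}hg_v(\kappa'-t)$ is within $3e^{-2\pi^2\ell}$ of 1 for every $t$. The terms with $|\kappa'-t|>3\sqrt{v\ell}$ contribute at most $e^{-2\ell}$. Take $t=\kappa+v\tau$ and complete the square. For real $\kappa$ and $|\tau|\le\tau_0$ this gives

$$e^{-v\tau^2/2}\sum_{\kappa'}h\,g_v(\kappa'-\kappa)\,e^{\kappa'\tau}=(1+\vartheta)e^{\kappa\tau},\qquad|\vartheta|\le e^{-\ell}, \tag{5}$$

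where the sum is over $\kappa'\in h\mathbb Z$ with $|\kappa'-\kappa|\le v\tau_0+3\sqrt{v\ell}$.

Starting from the functions $s^l$, we perform steps $j=0,\ldots,J$. Step $j$ acts separately on each half-open dyadic interval of length $2^{-j}$, the last interval being closed. On such an interval the current functions have the form $\Gamma(s)\sum_\kappa c_{l\kappa}s^\kappa$, where $c_{l\kappa}\ge0$ and $\Gamma>0$ does not depend on $l$. Let $s_0$ be the left endpoint and write $s^\kappa=s_0^\kappa e^{\kappa\tau}$. Replace each $e^{\kappa\tau}$ by the left side of (5), with

$$\tau_0=2^{-j},\qquad v=p\,2^{j/2},\qquad\ell=10L+j .$$

This preserves the stated form. By positivity of the coefficients, it changes each function by a relative amount of at most $e^{-10L-j}$. The final functions $\psi_l$ therefore satisfy $|\psi_l(s)-s^l|\le4e^{-10L}s^l$.

Since $L<2p\,2^{-J}$, step $j$ moves the exponents by at most $Cp\sqrt{1+j}\,2^{-j/4}$. Hence all exponents stay in $[-Cp,Cp]$. After step $j$ they also lie in $h\mathbb Z$, so their number is at most

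$$1+C\sqrt{p(10L+j)}\;2^{-j/4}. \tag{6}$$

The later steps are linear. Thus (6) bounds the dimension spanned by the $\psi_l$ on each interval of step $j$. The sum of (6) over $j\le J$ is $O(\sqrt{pL})$.

On each closed dyadic interval of length $2^{-J}$, let $\phi_l$ be the polynomial interpolating $\psi_l$ at $8L+1$ equally spaced points, including both endpoints. Then $\phi_l$ is continuous and (b) holds. Interpolation is linear, and including a right endpoint raises (6) by at most one. This gives (c).

On an interval of length $2^{-J}$ the function $s^l$ varies by a factor of at most $e^L$, and the Lebesgue constant of the interpolation is at most $2^{8L}$. By the usual remainder formula the relative error is at most

$$e^L\Big(\frac{L^{8L+1}}{(8L+1)!}+2^{8L}\cdot4e^{-10L}\Big)\le e^{-L}.$$

This proves (a). □

We now define the pieces. Let $H(x)=\max(0,1-|x|)$, and put

$$\Phi(x,y)=\sum_{k-i\ge4}H(x-i)H(y-k),\qquad\chi(x,y)=\Phi(x,y)-\Phi(x/2,y/2),$$

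where $i,k$ are integers. Then $0\le\Phi\le1$, with $\Phi=0$ for $y-x\le2$ and $\Phi=1$ for $y-x\ge5$. Since $\chi$ is bilinear on unit squares,

$$\chi(x,y)=\sum_{4\le k-i\le9}\chi(i,k)H(x-i)H(y-k),\qquad0\le\chi(i,k)\le1 .$$

For $x,y\in[0,1]$, the sum of $\chi(x/\lambda,y/\lambda)$ over $\lambda=1,\frac12,\frac14,\ldots$ telescopes. It equals 1 if $x<y$ and 0 otherwise.

A *cell* is a triple $Q=(\lambda,i,k)$ with $\lambda$ as above, $i\ge0$, $k\le1/\lambda$ and $4\le k-i\le9$. Its size is $\lambda$ and its center is $z_Q=(i+2)\lambda$. Define

$$K_Q(x,y)=\lambda^p\chi(i,k)H\Big(\frac x\lambda-i\Big)H\Big(\frac y\lambda-k\Big)\sum_{l=0}^p\binom pl\phi_l\Big(\frac{z_Q-x}\lambda\Big)\phi_{p-l}\Big(\frac{y-z_Q}\lambda\Big).$$

On the support of the factors $H$, the arguments of the $\phi_l$ lie in $[1,8]$. Elsewhere $K_Q=0$. By the binomial theorem and lemma (2)(a),

$$\Big|\sum_Q\big(K_Q(x,y)+K_Q(y,x)\big)-(x-y)^p\Big|\le3\epsilon\,(x-y)^p\qquad(x,y\in[0,1]). \tag{7}$$

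The vectors $(\phi_l(s))_l$ lie in a subspace of $\mathbb R^{p+1}$ of dimension $D\le7D_0$. Project the vectors $(\binom pl\phi_{p-l}(s))_l$ orthogonally on this subspace. We obtain

$$K_Q(x,y)=\langle\alpha_Q(x),\beta_Q(y)\rangle,\qquad\alpha_Q,\beta_Q:[0,1]\to\mathbb R^D,$$

where each factor carries its own $H$ and the power $\lambda^{p/2}$. Both factors vanish farther than $8\lambda$ from $z_Q$, and their supports are at least $2\lambda$ apart. They are bounded by $C^p\lambda^{p/2}$. By lemma (2)(b) and Markov's inequality for polynomials, their Lipschitz constants are at most $C^p\lambda^{p/2-1}$.

For a pair $I=(x,x')$ of distinct points of $[0,1]$ and a function $g$, write

$$g[I]=\frac{g(x)-g(x')}{|x-x'|^{1/2}} .$$

If $x$ or $x'$ is within $8\lambda$ of $z_Q$, let $\omega_Q(I)=\min(\lambda/|x-x'|,\,|x-x'|/\lambda)^{1/2}$. Otherwise let $\omega_Q(I)=0$. For given $I$, only boundedly many cells of each size have $\omega_Q(I)\ne0$. Hence there are absolute constants $C_1,C_2$ such that

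$$|\alpha_Q[I]|,\ |\beta_Q[I]|\le C_1^p\lambda^{(p-1)/2}\omega_Q(I),\qquad\sum_Q\omega_Q(I)\le C_2 . \tag{8}$$

For two pairs $I,I'$, let $\Delta=\Delta(I,I')$ be the diameter of the set of their points. If $\langle\alpha_Q[I],\beta_Q[I']\rangle\ne0$, then $\lambda\le\Delta$. Therefore

$$\sum_Q|\langle\alpha_Q[I],\beta_Q[I']\rangle|\le C_2C_1^{2p}\Delta^{p-1}. \tag{9}$$

Enumerate the cells in order of nonincreasing size, and write $Q'<Q$ if $Q'$ comes earlier. The next lemma places all the pieces in one space with small cross terms.

**Lemma 3** *Suppose $p\ge4$. There are $R\le C\sqrt{pL}$ and linear maps $U_Q,V_Q:\mathbb R^D\to\mathbb R^R$, with $U_Q^TV_Q$ the identity, such that the functions*

$$a_Q=\sum_{Q'<Q}U_{Q'}\alpha_{Q'},\qquad b_Q=\sum_{Q'<Q}V_{Q'}\beta_{Q'}$$

*satisfy, for all $Q,I,I'$ and with $\eta=e^{-p}/(2C_2)$,*

$$|\langle U_Q\alpha_Q[I],b_Q[I']\rangle|\le\eta\,\omega_Q(I)\Delta^{p-1},\qquad|\langle a_Q[I],V_Q\beta_Q[I']\rangle|\le\eta\,\omega_Q(I')\Delta^{p-1}. \tag{10}$$

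**Proof** Let $\Lambda\ge16$ be an integer, to be fixed at the end. Let $Q$ have size $\lambda$, and suppose that the maps have been chosen for all earlier cells. Expanding the inner product and using (8) and (10) for those cells, we get

$$\Big|\langle a_Q[I],b_Q[I']\rangle-\sum_{Q'<Q}\langle\alpha_{Q'}[I],\beta_{Q'}[I']\rangle\Big|\le e^{-p}\Delta^{p-1}. \tag{11}$$

Together with (9) this gives

$$|\langle a_Q[I],b_Q[I']\rangle|\le C_3^p\Delta^{p-1}, \tag{12}$$

where $C_3$ does not depend on $Q$, $R$ or $\Lambda$.

Call $x$ *near* if $|x-z_Q|\le\Lambda\lambda$. We first bound the dimension spanned by the vectors $a_Q(x)$ at near points. It equals the dimension spanned by the coordinate functions of $a_Q$ on the near set, and this set consists of at most $2\Lambda$ dyadic intervals of length $\lambda$.

Consider one of these intervals. For $0\le j\le J$, boundedly many cells of size $2^j\lambda$ contribute on it, and they span $O(D_j)$ dimensions by lemma (2)(c). By lemma (2)(b), the contributions of all larger cells are polynomials of degree at most $8L+1$. The same holds for $b_Q$. Hence, whatever the earlier choices were, the near values of $a_Q$ and those of $b_Q$ each span at most $D'=\lceil C\Lambda\sqrt{pL}\,\rceil$ dimensions. We take $R=D+2D'$, so that $R\le C\Lambda p$.

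Let $\rho(I)$ be the larger of the distances of the points of $I$ from $z_Q$. Call $I$ *far* if $\rho(I)>\Lambda\lambda$, and consider the bounded sets

$$\mathcal A=\{a_Q[I]/\rho(I)^{p-1}:I\text{ far}\},\qquad\mathcal B=\{b_Q[I]/\rho(I)^{p-1}:I\text{ far}\}.$$

Two far pairs satisfy $\Delta\le2\rho(I)\rho(I')/(\Lambda\lambda)$. By (12), the inner products between $\mathcal A$ and $\mathcal B$ have absolute value at most

$$T=C_3^p\,(2/(\Lambda\lambda))^{p-1}.$$

Adjoin to $\mathcal A$ a ball about the origin so small that the bound $2T$ holds, and apply John's theorem to its closed symmetric convex hull. This gives an invertible matrix $S$ such that the vectors of $S\mathcal A$ have length at most $\sqrt R$, and those of $S^{-T}\mathcal B$ have length at most $2T$. Here $S^{-T}$ is the inverse transpose. After multiplying $S$ by a scalar, both sets lie in the ball of radius $(2RT)^{1/2}$.

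Since $R=D+2D'$, there is a linear isometry $W:\mathbb R^D\to\mathbb R^R$ whose range is orthogonal to $Sa_Q(x)$ and $S^{-T}b_Q(x)$ for all near $x$. Put

$$U_Q=S^{-1}W,\qquad V_Q=S^TW .$$

Then $U_Q^TV_Q$ is the identity, and the first inner product in (10) equals $\langle W\alpha_Q[I],S^{-T}b_Q[I']\rangle$. It vanishes unless $I'$ is far and $\omega_Q(I)\ne0$. In that case $\Delta\ge\rho(I')-8\lambda\ge\rho(I')/2$, and its absolute value is at most

$$C_1^p\lambda^{(p-1)/2}\omega_Q(I)\,(2RT)^{1/2}(2\Delta)^{p-1}\le C_4^p\,\Lambda^{-(p-2)/2}\,\omega_Q(I)\Delta^{p-1}.$$

The powers of $\lambda$ have cancelled, and $C_4$ does not depend on $\Lambda$. Since $(p-2)/2\ge p/4$, a sufficiently large absolute constant $\Lambda$ makes $C_4^p\Lambda^{-(p-2)/2}\le\eta$. The second inequality in (10) follows in the same way. □

**Theorem 2** *Suppose $m,L\ge1$. On any compact interval there are continuous maps $a,b$ into $\mathbb R^R$, with $R\le C\sqrt{mL}$, such that*

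$$|\langle a(x),b(y)\rangle-(x-y)^{2m}|\le\epsilon\,(x-y)^{2m}\qquad\text{for all }x,y.$$

**Proof** By scaling we may work on $[0,1]$. It suffices to obtain the error $4\epsilon$ and then replace $L$ by $L+2$. If $p=2$ or $L>p$, the binomial expansion is short enough. Otherwise take the functions of lemma (3) and define the symmetric kernels

$$E_Q(x,y)=\langle a_Q(x)-a_Q(y),\,b_Q(y)-b_Q(x)\rangle .$$

They have rank at most $2R+2$, with $R$ as in that lemma.

For $x\ne y$ put $I=(x,y)$ and $I'=(y,x)$. Then $E_Q(x,y)=|x-y|\langle a_Q[I],b_Q[I']\rangle$. By (8), (9) and (10), the increments of this sequence are summable, so $E_Q$ converges pointwise to a kernel $E$. Vanishing of minors passes to the limit, so $E$ has rank at most $2R+2$.

Since $K_Q$ vanishes on the diagonal,

$$|x-y|\langle\alpha_Q[I],\beta_Q[I']\rangle=K_Q(x,y)+K_Q(y,x).$$

Thus (7) and (11) give $|E(x,y)-(x-y)^p|\le(3\epsilon+e^{-p})(x-y)^p\le4\epsilon(x-y)^p$.

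Finally,

$$E_Q(x,y)-E_Q(x',y)=\langle a_Q(x)-a_Q(x'),b_Q(y)-b_Q(x)\rangle+\langle a_Q(x')-a_Q(y),b_Q(x')-b_Q(x)\rangle .$$

By (12) this is at most $2C_3^p|x-x'|^{1/2}$ in absolute value, so $E$ is continuous. The factors of a kernel of finite rank can be taken to be linear combinations of its rows and of its columns. They are therefore continuous. □

## 4 Linear summaries on $S^d$

We reduce the problem on the sphere to the interval by projecting on a small set of directions. Such slicing of radial kernels has been used for fast summation by Hertrich [9].

**Theorem 3** *Suppose $m,L\ge1$. There is a linear summary satisfying* (2) *with continuous $a,b$ and length at most $C(mL)^{d/2}$. There is also one with $a,b$ of class $C^\infty$ and length at most $Cm(mL)^{(d-1)/2}$.*

**Proof** On $\mathbb R^d$ the form $|v|^{2m}$ is a finite sum of $2m$-th powers of linear forms, by Hilbert's identity [15]. Theorem (1), applied in $d$ variables, gives vectors $\xi_1,\ldots,\xi_J$ with $J\le C(mL)^{(d-1)/2}$ and

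$$\Big|\sum_l\langle\xi_l,v\rangle^{2m}-|v|^{2m}\Big|\le e^{-2}\epsilon\,|v|^{2m}. \tag{13}$$

For $d=1$ one vector suffices.

Put $x'=-y$. Then $c_m(x,y)$ is a constant multiple of $|x-x'|^{2m}$. Fix a smooth partition of unity $\{\eta_i\}$ supported in boundedly many caps of angular radius $\pi/4$. It is enough to approximate each of the nonnegative kernels $\eta_i(x)\eta_j(x')|x-x'|^{2m}$.

Project stereographically from a point outside the two closed caps. The images $v,v'$ of $x,x'$ range over a bounded set, and

$$|x-x'|^2=\frac{4|v-v'|^2}{(1+|v|^2)(1+|v'|^2)} . \tag{14}$$

By (13) it remains to treat the $J$ kernels $(\langle\xi_l,v\rangle-\langle\xi_l,v'\rangle)^{2m}$. Theorem (2) approximates each of them with relative error $e^{-2}\epsilon$ by $O(\sqrt{mL})$ continuous terms, and the two errors combine to at most $\epsilon$. Alternatively, the binomial theorem represents each of them exactly by $2m+1$ smooth terms. □

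## 5 Lower bounds on $S^d$

In this section $1\le L\le m$. The *symmetric form* of the weight function, introduced in [7], is the multiple $\tilde c_m(x,y)$ of $\langle x,y\rangle^{2m}$ with integral 1.

We use spherical $t$-designs, which are finite sets whose average agrees with $\sigma$ on polynomials of degree at most $t$. They exist for every $t$ [18]. Testing against squares of polynomials is the classical way to bound their size [6], and the next lemma makes this argument stable.

**Lemma 4** *Suppose $r\ge0$ is an integer with $8dr^2<mL$.*

*(a) On polynomials of degree at most $2r$, with the norm of $L^1(\sigma)$, the integral operator $T_m$ with kernel $c_m$ satisfies $\|T_m^{-1}\|<e^L$.*

*(b) Let $\nu$ be a finite signed measure with $|\int c_m(x,y)\,d\nu(y)-1|\le\epsilon$ for all $x$. Then $\int q^2d\nu>0$ for every polynomial $q$ of degree at most $r$ that is not identically zero on $S^d$. The same holds with $\tilde c_m$ in place of $c_m$ if $q$ is homogeneous.*

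**Proof** Let $\Delta_S$ be the spherical Laplacian, $\gamma_j=j(j+d-1)$, and $t=\langle x,y\rangle$. A direct computation gives

$$\Delta_S(1+t)^j=-\gamma_j(1+t)^j+j(2j+d-2)(1+t)^{j-1}.$$

Comparing integrals, we get $c_{j-1}=(1+\Delta_S/\gamma_j)c_j$. Since $T_j$ tends to the identity,

$$T_m=\prod_{j>m}(1+\Delta_S/\gamma_j)$$

on polynomials of degree at most $2r$.

The value of $\Delta_Sg$ at a point is $d$ times the mean of the second derivatives of $g$ along the great circles through it. Bernstein's inequality in $L^1$, applied on each great circle, gives $\|\Delta_S\|\le4dr^2<m^2/2$ on these polynomials. Therefore

$$\|T_m^{-1}\|\le\prod_{j>m}(1-4dr^2/j^2)^{-1}\le e^{8dr^2/m}<e^L .$$

For (b), let $g=T_m^{-1}(q^2)$. Then

$$\Big|\int q^2d\nu-\int q^2d\sigma\Big|=\Big|\int g(x)\Big(\int c_m(x,y)\,d\nu(y)-1\Big)d\sigma(x)\Big|\le\epsilon\|g\|_1<\int q^2d\sigma .$$

For the symmetric form we have $\tilde c_{j-1}=(1+\Delta_S/\gamma_{2j})\tilde c_j$. The same argument then applies on the even polynomials, which include $q^2$. □

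**Theorem 4** *Suppose $1\le L\le m$. There is a sample for which* (1) *requires at least $c(mL)^{d/2}$ terms, even if signed weights and points outside the sample are allowed. Every linear summary satisfying* (2) *has length at least $c(mL)^{d/2}$.*

**Proof** Let $r$ be the largest integer with $8dr^2<mL$, and let $\Pi_r$ be the space of polynomials of degree at most $r$ on $S^d$. Then $\dim\Pi_r\ge\binom{r+d}d\ge c(mL)^{d/2}$.

Take an $m$-design as the sample, so that $f_n\equiv1$. If a measure $\nu$ has fewer than $\dim\Pi_r$ atoms, some nonzero $q\in\Pi_r$ vanishes at all of them. By lemma (4)(b), $\nu$ cannot reproduce $f_n$ with error $\epsilon$.

For the second assertion take a $2m$-design $Y_1,\ldots,Y_n$. The matrix $B=(c_m(Y_i,Y_j)/n)$ is symmetric and doubly stochastic. Restriction to the design is an isometry on $\Pi_r$ for the mean square norms, and $B$ acts on these restrictions as $T_m$. By lemma (4)(a), its eigenvalues on this subspace exceed $\epsilon$ in absolute value.

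The matrix $B'=(\langle a(Y_i),b(Y_j)\rangle/n)$ satisfies $|B'-B|\le\epsilon B$ entrywise. Hence $B'-B$ has spectral norm at most $\epsilon$, and $B'$ is injective on the subspace. Its rank is at most $R$, so $R\ge\dim\Pi_r$. □

The last theorem shows that a smooth summary must account for all partial derivatives of an approximation to $|v|^{2m}$. Counting partial derivatives is a standard method for bounding ranks of polynomials [13].

**Theorem 5** *Suppose $1\le L\le m$, and $a,b:S^d\to\mathbb R^R$ satisfy* (2). *If $b$ is of class $C^\infty$ on some nonempty open set, then*

$$R\ge2m+1\qquad\text{and}\qquad R\ge c\,m(mL)^{(d-1)/2}.$$

**Proof** Introduce stereographic coordinates on a part of the open set, and divide the components of $b$ by the positive smooth factor arising from (14). They span a space $V$ of smooth functions on an open set $\Omega\subset\mathbb R^d$, with $\dim V\le R$. For each $z\in\Omega$, apply (2) with $x$ antipodal to the point with coordinates $z$. We find that some $g\in V$ satisfies

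$$\big|g(v)-|v-z|^{2m}\big|\le\epsilon|v-z|^{2m}\qquad(v\in\Omega). \tag{15}$$

Let $V_k(z)$ consist of the functions in $V$ whose derivatives of order less than $k$ vanish at $z$. It is the null space of a matrix depending smoothly on $z$. The rank of such a matrix is constant near a point where it is maximal. After shrinking $\Omega$, we may therefore assume that $\dim V_k(z)$ is constant for each $k\le2m$.

Fix $z_0\in\Omega$. Let $H_k$ be the space of Taylor terms of degree $k$ at $z_0$ of the functions in $V_k(z_0)$. It is isomorphic to $V_k(z_0)/V_{k+1}(z_0)$, so

$$\sum_{k=0}^{2m}\dim H_k\le R. \tag{16}$$

We claim that $\partial_iH_k\subset H_{k-1}$ for $1\le k\le2m$. By constancy of rank, any $g\in V_k(z_0)$ extends near $z_0$ to a smooth family $g_z\in V_k(z)$. Differentiate the identities $(\partial^\alpha g_z)(z)=0$, for $|\alpha|<k$, with respect to $z_i$. It follows that the element $-\partial g_z/\partial z_i$ of $V$, taken at $z=z_0$, has the same derivatives of order less than $k$ at $z_0$ as $\partial_ig$. This proves the claim.

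By (15), $H_{2m}$ contains a form $P$ with $|P(v)-|v|^{2m}|\le\epsilon|v|^{2m}$. Since $P\ne0$, the claim shows that every $H_k$ in (16) is nonzero. Thus $R\ge2m+1$, which settles the case $d=1$.

Let $d\ge2$. Powers of linear forms span all forms of degree $2m$, so we can write

$$P(v)=A\int_{S^{d-1}}\langle v,\xi\rangle^{2m}d\nu(\xi),$$

where $A$ is the normalizing constant of $\tilde c_m$ on $S^{d-1}$. The signed measure $\nu$ satisfies the hypothesis of lemma (4)(b) on $S^{d-1}$. Let $r$ be the largest integer with $8(d-1)r^2<mL$, so that $r\le m/2$. For every nonzero form $q$ of degree $r$,

$$q(\partial)^2(\nabla^2)^{m-r}P=A\,(2m)!\int q^2d\nu>0 .$$

Hence, for each $0\le i\le m-r$, the map $q\mapsto q(\partial)(\nabla^2)^iP$ is injective. Its values lie in $H_{2m-r-2i}$. By (16),

$$R\ge(m-r+1)\binom{r+d-1}{d-1}\ge c\,m(mL)^{(d-1)/2}.\qquad\square$$

**Remark**
On $S^1$ the Fourier expansion of $c_m$ has $2m+1$ terms. The first bound of theorem (5) is therefore exact: with smooth features, allowing a relative error saves no coefficient at all.

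## 6 Discussion

The experiments in [7] suggest taking $m$ of order $n^{2/5}$ on $S^1$ and of order $n^{1/3}$ on $S^2$. The tables of moments used there then have $O(n^{4/5})$ and $O(n)$ entries. For a fixed number of digits, the optimal smooth summaries have lengths of order $n^{2/5}$ and $n^{1/2}$. Weighted subsamples and continuous summaries need only $O(n^{1/5})$ and $O(n^{1/3})$ numbers.

Theorem (1) applies directly to the symmetric form of the estimator, with $q_i(u)=\langle u,X_i\rangle^2$. It also applies to any $(d+1)$-dimensional subspace of real $L_{2m}$, since the $2m$-th power of its norm is a finite sum of powers of linear forms [15]. Such a subspace therefore embeds linearly into $\ell_{2m}^N$ with $N=O((mL)^{d/2})$, the $2m$-th power of the norm being preserved within a factor $1\pm e^{-L}$. For $L\le m$ this is optimal already for Euclidean space. Indeed, by the symmetric case of lemma (4)(b), no nonzero form of degree $r$ with $8dr^2<mL$ can vanish at all the $N$ coordinate functionals, so $N\ge\binom{r+d}d$.

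Our bounds count real numbers, and we have not tried to make the constants small. The smooth summary of theorem (3) is explicit once the directions in (13) are known. The continuous summary comes from an infinite induction, and we make no claim about the time or working precision needed to evaluate it. We have also not treated linear summaries for the symmetric form, whose weight function vanishes on a whole equator when $d\ge2$.

## 7 Conclusions

In every fixed dimension and for $1\le L\le m$, we have determined the order of the smallest weighted subsample and of the shortest linear summary that reproduce the cosine estimator with relative error $e^{-L}$. Both are of order $(mL)^{d/2}$. At fixed accuracy this is the square root of the number of independent moments. When $L=o(m)$, a linear summary can attain this order only with a feature map that is infinitely differentiable on no open set. It remains open whether such feature maps can be evaluated efficiently.
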